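# A Short Proof of a Corrected Error Bound for Sampled Value Iteration in Last-Mile Ride-Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

Agussurja, Cheng, and Lau compute last-mile dispatching policies by sampled value iteration on a finite set of representative states. Their main result states that the error after $\eta$ iterations exceeds an explicit threshold with probability at most $2\eta\mathcal H$, where $\mathcal H$ is exponentially small in the numbers of independent samples. We prove the stronger bound $2\mathcal H$, with the same threshold, by one induction on an exponential moment. We assume bounded costs, fresh samples in each iteration, and $A\mathcal H\le 1$, where $A$ bounds the number of actions per state. The last condition is absent from the original statement, which we show is false without it. Convergence in probability follows when both the iteration count and the sample sizes grow. We also show that it can fail for every fixed sample size.

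## 1 Introduction

A last-mile ride-sharing service must repeatedly decide which waiting passengers to dispatch and which to hold for the next period. Agussurja, Cheng, and Lau (2019), hereafter ACL, model this decision as a discounted Markov decision process (MDP). They aggregate its states and replace the expectations in value iteration by sample averages. Their main theoretical result is an error bound for this procedure (their Proposition 3), from which they deduce convergence in probability (their Corollary 2).

The bound is attractive because it does not involve the number of states. This is also what makes it delicate. The error at one state-action pair depends on earlier errors at all the sampled next states, whereas ACL's proof accounts for only one pair per iteration. Accounting for every pair brings back the size of the state space. In addition, their passage to the limit replaces the failure probability $2\eta\mathcal H$ by $2\mathcal H^\eta$, which the error bound does not justify.

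Our argument never requires the samples to be simultaneously accurate. It rests on the fact that the random variables $Y$ with $\mathbf E e^Y\le1$ form a convex set containing zero. Averaging over next states and discounting both preserve this set. Sampling noise, after its tolerance is subtracted, multiplies the exponential moment by at most $\mathcal H$. Choosing among $A$ actions multiplies it by at most $A$. If $A\mathcal H\le1$, the same moment bound therefore holds at every iteration.

Our contributions, for bounded costs and fresh samples in each iteration, are as follows:

- On the proof, we obtain ACL's error threshold with failure probability $2\mathcal H$ whenever $A\mathcal H\le1$ (Proposition 1). The only concentration result used is Hoeffding's lemma. Convergence as the iteration count and sample sizes grow is a direct consequence (Corollary 1).

- On the statement, we show that both departures from ACL's wording are forced. Their error bound without a condition on $A$, and their limit at fixed sample sizes, fail on ride-sharing instances (Propositions 2 and 4). For general finite MDPs, our condition cannot be relaxed to $A\mathcal H^p\le1$ for any $p>1$ (Proposition 3).

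Like ACL's analysis, ours concerns a fixed set of representative states with all actions evaluated, and measures error from the fixed point of the aggregated model. We do not revisit their runtime estimate.

## 2 Literature Review

Three lines of work are relevant: union-bound analyses, iterated random operators, and moment recursions.

The first line requires all relevant sample averages to be accurate and then applies contraction, as in Kearns and Singh (1999). This is the natural repair of ACL's proof. On a state set $\theta$, it gives failure probability $2\eta|\theta|A\mathcal H$. Kearns et al. (2002) avoid the number of states by working on a look-ahead tree, at the price of a factor exponential in its depth. Neither argument gives ACL's probability bound.

The second line treats long-run behavior. Haskell et al. (2016) prove convergence of empirical value iteration by discretizing the error and constructing a dominating Markov chain. Gupta et al. (2018) extend this method and give another proof through invariant measures. The shortest route we know to qualitative convergence is a linear recursion for the expected distance to the fixed point, followed by Markov's inequality; see the treatment of contraction with errors in Gupta and Haskell (2020). The qualitative part of our Corollary 1 is thus known, and we do not claim to shorten that argument. It does not, however, give an exponential tail at ACL's threshold.

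The third line is closest to our method. Grill et al. (2016) propagate exponential moments through a planning tree, conditionally on events whose probabilities are controlled by union bounds. Beck et al. (2023) use pointwise mean-square estimates to avoid dependence on the state space. Bounding the exponential of a maximum by a sum is also standard (Boucheron et al. 2013, Chapter 2). From ACL we take the error threshold and the device of measuring sampling noise at the fixed point. Our addition is a normalization under which the moment bound reproduces itself. The resulting proof of the error bound needs no conditioning on accurate samples, no union bound over states or iterations, and no auxiliary Markov chain.

## 3 Planning Framework

Section 3.1 recalls the ride-sharing model through a small instance. Section 3.2 gives the properties of the aggregated MDP that the proof uses.

### 3.1 Motivating Example

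With one zone, an aggregated state in ACL's model is a triple $(y,y',\nu)$. Here $y$ counts new requests and $y'$ counts requests held from the preceding period. The three entries of $\nu$ count the vehicles available now, soon, and later. An action specifies how many requests of each kind to serve. Its cost is the total journey time of those served, including the wait for a vehicle, plus the period length $T$ per deferred request and a penalty $\Delta$ per dropped request.

All our ride-sharing examples have zero service times and a routing planner that minimizes total journey time. They use ACL's aggregation parameter $\epsilon=1$, so the entries of a representative state are multiples of three.

Suppose that three requests arrive in each period and that there are three vehicles of capacity one. Each destination is independently at travel time 1 or 2 from the hub, with equal probability. Let $T>6/(1-\gamma)$, where $\gamma$ is the discount factor. At $s_0=(3,0,(3,0,0))$, serving everyone costs at most 6 and leads back to $s_0$. Doing so forever costs less than a single deferral, so this action is optimal.

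Its expected cost is $9/2$. Yet all of $\lambda_1$ sampled costs equal 3 with probability $8^{-\lambda_1}$. With a fixed sample size, this error recurs however long the algorithm runs. We should therefore seek a failure probability that is small uniformly in the iteration count, rather than one that vanishes with it.

### 3.2 MDP Formulation

**States, Actions, and Costs.** Let $\theta$ be the finite set of representative states. Each state has a nonempty set of at most $A$ actions. A pair $(s,a)$ determines the distributions of a cost $c\in[0,C_{\max}]$ and a next state $s'\in\theta$. The aggregation map is included in the definition of $s'$.

**Optimality Equation.** For $\gamma\in(0,1)$, let
$$\mathcal TV(s)=\min_a\mathbf E_{s,a}[c+\gamma V(s')].$$
For finite families $(f_a)$ and $(g_a)$, and either choice of sign,
$$\pm\Big(\min_a f_a-\min_a g_a\Big)\le\max_a\{\pm(f_a-g_a)\}.\tag{1}$$
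To see this, evaluate at a minimizer of $g$ for the plus sign and at a minimizer of $f$ for the minus sign.

By (1), $\mathcal T$ is a $\gamma$-contraction in the maximum norm $\|\cdot\|$. It preserves $[0,C_{\max}/(1-\gamma)]^\theta$, so Banach's theorem gives a unique fixed point $V^*$, which lies in this set. Put
$$U^*(s,a)=\mathbf E_{s,a}[c+\gamma V^*(s')],\qquad\text{so that}\qquad V^*(s)=\min_aU^*(s,a).$$

## 4 Proof Approach

We first specify the sampled iteration and then prove the error bound and its consequence for convergence.

### 4.1 Sample Average Approximation

Fix a nonnegative initial function $V^0$. Let $V_{\max}>0$ be such that $V^0$ and $V^*$ take values in $[0,V_{\max}]$. In iteration $\eta\ge1$, the algorithm draws $\lambda_1$ costs $c_i$ and $m=\lambda_1\lambda_2$ next states $s'_j$ from the distributions of each pair $(s,a)$. It then sets
$$U^\eta(s,a)=\frac1{\lambda_1}\sum_{i=1}^{\lambda_1}c_i+\frac\gamma m\sum_{j=1}^mV^{\eta-1}(s'_j),\qquad V^\eta(s)=\min_aU^\eta(s,a).$$

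We assume throughout that:

1. The samples of each iteration are independent of those of all earlier iterations.
2. For each pair, the costs are independent, and the next states form $n$ independent blocks of equal size.

Costs may be correlated with next states, and different pairs may share samples.

ACL's use of Hoeffding's inequality treats all next states as independent. This is the case $n=\lambda_1\lambda_2$, and it gives exactly their constants. In their Algorithm 2, the $\lambda_2$ next states generated from one routing instance share a vehicle state, so only $n=\lambda_1$ is guaranteed. The proof below covers both schemes.

For tolerances $\sigma_1,\sigma_2>0$, define
$$L_1=\frac{2\sigma_1^2\lambda_1}{C_{\max}^2},\qquad L_2=\frac{2\sigma_2^2n}{V_{\max}^2},\qquad\mathcal H=e^{-L_1}+e^{-L_2},\qquad\rho=\sigma_1+\gamma\sigma_2.$$
Let $err_0=V_{\max}$ and $err_\eta=\gamma\,err_{\eta-1}+\rho$. For $\eta\geq 1$ this is ACL's threshold,
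$$err_\eta=\gamma^\eta V_{\max}+\gamma^\eta\sigma_2+\sum_{i=1}^{\eta-1}\gamma^i(\sigma_1+\sigma_2)+\sigma_1.$$

We use Hoeffding's lemma in the following form (Hoeffding 1963). If $\xi$ is an average of $k$ independent $[0,b]$-valued variables, minus its expectation, then
$$\mathbf Ee^{u\xi}\le e^{u^2b^2/(8k)}\qquad\text{for all real }u.\tag{2}$$

### 4.2 Convergence Analysis

Proposition 1 bounds the error at a single state-action pair. Corollary 1 then gives convergence of the whole value function.

**Proposition 1** *If $A\mathcal H\le1$, then for every pair $(s,a)$ and every $\eta\ge1$,*
$$\Pr\big(|U^\eta(s,a)-U^*(s,a)|\le err_\eta\big)\ge1-2\mathcal H.$$

*Proof.* Fix a sign $\pm$, and put $L=\ln(1/\mathcal H)\ge0$ and $t=2L/\rho$. For a given pair and iteration, let $\xi=\xi_1+\gamma\xi_2$, where
$$\xi_1=\frac1{\lambda_1}\sum_ic_i-\mathbf E_{s,a}c,\qquad\xi_2=\frac1m\sum_jV^*(s'_j)-\mathbf E_{s,a}V^*(s').$$
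Since $L\le L_k$, (2) gives $\mathbf Ee^{\pm2L\xi_k/\sigma_k}\le e^{L^2/L_k}\le e^L$ for $k=1,2$. As $\xi/\rho$ is a convex combination of $\xi_1/\sigma_1$ and $\xi_2/\sigma_2$,
$$\mathbf Ee^{t(\pm\xi-\rho)}\le e^Le^{-2L}=\mathcal H.\tag{3}$$

Define
$$X_\eta=t\big(\pm(U^\eta-U^*)-err_\eta\big),\qquad Y_\eta=t\big(\pm(V^\eta-V^*)-err_\eta\big).$$
We show by induction that $\mathbf Ee^{Y_\eta(s)}\le1$ for all $s$. This holds for $\eta=0$ because $Y_0\le0$. For $\eta\ge1$, the update rule and convexity of the exponential give
$$
\begin{aligned}
e^{X_\eta(s,a)}&=e^{t(\pm\xi-\rho)}\exp\Big(\frac\gamma m\sum_jY_{\eta-1}(s'_j)\Big)\\
&\le e^{t(\pm\xi-\rho)}\Big[1-\gamma+\frac\gamma m\sum_je^{Y_{\eta-1}(s'_j)}\Big].
\end{aligned}
$$
The samples of iteration $\eta$ determine $\xi$ and the $s'_j$, and are independent of the function $Y_{\eta-1}$. Conditionally on these samples, the bracket has expectation at most 1 by the induction hypothesis. Thus (3), followed by (1), gives
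$$\mathbf Ee^{X_\eta(s,a)}\le\mathcal H,\qquad\mathbf Ee^{Y_\eta(s)}\le\sum_a\mathbf Ee^{X_\eta(s,a)}\le A\mathcal H\le1.$$
This completes the induction. Markov's inequality now gives $\Pr(X_\eta(s,a)\ge0)\le\mathcal H$. Adding the bounds for the two signs proves the claim. $\square$

Since $2\mathcal H\le2\eta\mathcal H$, this contains ACL's Proposition 3 whenever $A\mathcal H\le1$. The condition holds once $L_1,L_2\ge\ln(2A)$, so the required sample sizes are only logarithmic in $A$.

**Corollary 1** *For any $A$, any $\sigma>0$, and any $\eta\geq 1$ with $\gamma^\eta V_{\max}\le(1-\gamma)\sigma/2$,*
$$\Pr(\|V^\eta-V^*\|>\sigma)\le2|\theta|A\left(e^{-(1-\gamma)^2\sigma^2\lambda_1/(2C_{\max}^2)}+e^{-(1-\gamma)^2\sigma^2n/(2V_{\max}^2)}\right).\tag{4}$$
*Hence $V^\eta\to V^*$ in probability as $\eta,\lambda_1,n\to\infty$, at any relative rates. The same convergence holds along a single run with prescribed sample sizes $\lambda_1(\eta),n(\eta)\to\infty$.*

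*Proof.* Take $\sigma_1=\sigma_2=(1-\gamma)\sigma/2$. Then $err_\eta\le\gamma^\eta V_{\max}+\rho/(1-\gamma)\le\sigma$, and the right side of (4) is $2|\theta|A\mathcal H$. If $A\mathcal H>1$, there is nothing to prove. Otherwise, sum the failure probabilities in Proposition 1 over all pairs and use (1).

For the last claim, take $V_{\max}\ge C_{\max}/(1-\gamma)$, so that all iterates lie in $[0,V_{\max}]^\theta$. The sample sizes enter the estimates only through (3), which remains valid if they are increased. Conditioning on the first $k$ iterations and restarting from $V^k$ therefore gives (4) for all large $\eta$, with the smallest values of $\lambda_1$ and $n$ used after iteration $k$. Let $k\to\infty$. $\square$

## 5 Sharpness Results

This section explains why the statements above differ from ACL's. It is not used in their proofs.

### 5.1 Number of Actions

When many actions are nearly optimal, one of them is likely to receive unusually favorable samples. The first result shows that this defeats the unrestricted bound within the ride-sharing model, under either sampling scheme.

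**Proposition 2** *For every $\delta>0$, there are a ride-sharing instance, sample sizes, tolerances, and a pair $(s_0,a_0)$ such that $4\mathcal H<\delta$ but, at iteration $\eta=2$,*
$$\Pr\big(|U^2(s_0,a_0)-U^*(s_0,a_0)|\le err_2\big)<\delta.$$

*Proof.* Let $M$ be a multiple of 12. In each period, exactly $M$ requests arrive for a single destination at travel time 4. There are three vehicles of capacity $M/3$. Set $T=7$, $\Delta=1$, and $V^0=0$.

A vehicle is available "soon" if it returns within time 2. Such return times are sampled independently and uniformly from $(0,2)$. Return times that a representative state does not otherwise specify may be sampled by any rule bounded independently of $M$. Different actions use independent samples, as in ACL's Algorithm 2.

Two trips per vehicle can serve all pending requests. We may therefore take $C_{\max}=\kappa M$ and $V_{\max}=\kappa M/(1-\gamma)$, with $\kappa$ independent of $M$ and $\gamma$. Choose $\gamma=1/(8\kappa+1)$ and $\sigma_1=\sigma_2=\gamma M/16$. Then
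$$err_2=\frac{\gamma M}8+(1+\gamma)^2\frac{\gamma M}{16}<\frac{\gamma M}2.$$
Moreover, $\mathcal H$ does not depend on $M$. Fix sample sizes with $4\mathcal H<\delta$.

Let $a_0$ serve everyone at $s_0=(M,0,(3,0,0))$. Its cost is deterministic, and all vehicles return at time 8. The next state is therefore $s_1=(M,0,(0,3,0))$, and
$$U^*(s_0,a_0)-U^2(s_0,a_0)=\gamma\big(V^*(s_1)-V^1(s_1)\big).\tag{5}$$

At $s_1$, let $v_k$ be the return time of vehicle $k$. There are $M$ seats on the first trips, and a seat on vehicle $k$ costs $4+v_k\le6$. Deferring a request or serving it on a later trip costs more than any such seat. Every action thus costs at least $(M/3)\sum_k(4+v_k)$. Taking expectations gives $V^*(s_1)\ge5M$.

Now consider an action at $s_1$ that serves $\alpha\ge11M/12$ requests. With probability $8^{-3\lambda_1}$, all its sampled return times are at most $1/4$. Its average cost is then at most
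$$\tfrac{17}4\alpha+7(M-\alpha)<\tfrac92M.$$
There are more than $M/12$ such actions, so
$$\Pr\big(V^1(s_1)\le9M/2\big)\ge1-(1-8^{-3\lambda_1})^{M/12}.$$
On this event, (5) is at least $\gamma M/2>err_2$. Taking $M$ large proves the claim. $\square$

The next result shows that the exponent in our condition is optimal over the class of finite MDPs.

**Proposition 3** *For every $p>1$, there is a sequence of instances of Section 4.1, with $\eta$ fixed and $A\mathcal H^p\le1$, along which $2\eta\mathcal H\to0$ but $\Pr(|U^\eta(s,a)-U^*(s,a)|>err_\eta)\to1$.*

*Proof.* Take one state and $A$ actions, with all sampled costs independent and uniform on $\{0,1\}$. Let $V^0=0$, $C_{\max}=1$, and $V_{\max}=1/(1-\gamma)$. Then $V^*=1/(2(1-\gamma))$.

For fixed $0<x<1/2$, the average of $\lambda_1$ such costs is at most $1/2-x$ with probability $q=e^{-\lambda_1(I(x)+o(1))}$ as $\lambda_1\to\infty$ (Chernoff 1952), where
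$$I(x)=(\tfrac12+x)\ln(1+2x)+(\tfrac12-x)\ln(1-2x)=2x^2+O(x^4).$$
Since $p>1$, we can choose $0<\sigma_1<x<1/2$ with $I(x)<2p\sigma_1^2$. Choose $\gamma\in(\sigma_1/x,1)$, and then $\eta$ and $\sigma_2$ with $\gamma^\eta+\sigma_1+\sigma_2<\gamma x$. This ensures that $err_\eta<\gamma x/(1-\gamma)$.

Take $n=\lambda_1\lambda_2$, with $\lambda_2$ fixed and large enough that $L_2\ge L_1$. Set $A=\lfloor\mathcal H^{-p}\rfloor$ and let $\lambda_1\to\infty$. Since $\mathcal H\le2e^{-2\sigma_1^2\lambda_1}$, we have $\mathcal H\to0$ and $Aq\to\infty$.

With probability tending to 1, each of the first $\eta-1$ iterations therefore has an action with average cost at most $1/2-x$. In that case $V^{\eta-1}\le(1/2-x)/(1-\gamma)$. For a fixed action $a$, this gives
$$U^*(s,a)-U^\eta(s,a)\ge\frac{\gamma x}{1-\gamma}-\xi_1,$$
where $\xi_1$ is its cost sampling error in iteration $\eta$. Since $\xi_1\to0$ in probability, the claim follows. $\square$

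### 5.2 Fixed Sample Sizes

Read literally, ACL's Corollary 2 asserts that $\Pr(\|V^\eta-V^*\|>\sigma)\to0$ for sufficiently large fixed sample sizes. The motivating example rules this out.

**Proposition 4** *In the instance of Section 3.1, for all fixed $\lambda_1$ and $\lambda_2$,*
$$\limsup_{\eta\to\infty}\Pr\big(\|V^\eta-V^*\|>1/2\big)\ge\tfrac12\,8^{-\lambda_1}.$$

*Proof.* With probability $8^{-\lambda_1}$, all costs sampled in iteration $\eta$ for the optimal action at $s_0$ equal 3. On this event,
$$V^\eta(s_0)-V^*(s_0)\le-\tfrac32+\gamma\|V^{\eta-1}-V^*\|.$$
At least one of $\|V^{\eta-1}-V^*\|$ and $\|V^\eta-V^*\|$ then exceeds $1/2$. Any two consecutive failure probabilities thus sum to at least $8^{-\lambda_1}$. $\square$

## 6 Conclusions

With bounded costs, fresh samples, and $A\mathcal H\le1$, ACL's error bound follows from the single invariant $\mathbf Ee^{Y_\eta(s)}\le1$. The proof keeps their threshold, does not involve the number of states, and removes the factor $\eta$ from the failure probability. Convergence with growing sample sizes follows directly. The counterexamples show that neither a condition on the number of actions nor the growth of the sample sizes can be omitted in general.
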